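# On the Symmetry of a Polytope and the Sizes of Its Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope $S\subset\mathbb R^n$ can be described by its $v$ vertices, by its $m$ facets, or as the affine image of a polytope with $n+r$ facets. For all sizes with $n<n+r\le\min\{v,m\}$, we determine the largest possible Minkowski symmetry $\mathbf{sym}(S)$ up to an absolute constant factor. It is
$$\frac1n\min\left\{n,\ r,\ \Big(1+\frac{\ln(v/n)}{L}\Big)\Big(1+\frac{\ln(m/n)}{L}\Big)\right\},\qquad L=1+\ln^+\frac nr .$$
This is the sharp form, for polytopes that need not be symmetric, of the Figiel–Lindenstrauss–Milman inequality. When $r/n\to0$ we also prove
$$\ln v\cdot\ln m\ge(1-o(1))\,n\,\mathbf{sym}(S)\ln^2(n/r),$$
in which the constant $1$ is best possible. Two explicit inequalities hold for every polytope: $r\ge n\,\mathbf{sym}(S)$, and $v\ge\big(m/(e(m-n))\big)^{n\,\mathbf{sym}(S)}$. The proofs use analytic centers and linear programs with random costs.

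## 1. Introduction

For a convex body $S\subset\mathbb R^n$ and $x\in S$, let
$$\mathbf{sym}(x,S):=\max\{\alpha\ge0:\alpha(x-S)\subseteq S-x\},\qquad \mathbf{sym}(S):=\max_{x\in S}\mathbf{sym}(x,S).$$
A maximizing point is a *symmetry point*. The value $\mathbf{sym}(S)$ ranges from $1/n$, for simplices, to $1$, for symmetric bodies.

Belloni and Freund [5] studied how theorems about symmetric bodies change when symmetry is replaced by a dependence on $\mathbf{sym}(S)$. They also showed that the work needed to compute $\mathbf{sym}(S)$ for a polytope depends on how it is described. We ask what the sizes of the descriptions imply about the value itself.

Besides lists of vertices and of facets, we consider the third description used in linear programming. A *lift*, or extended formulation, of $S$ is a polytope of which $S$ is an affine image. Suppose that $S$ has $v$ vertices, $m$ facets, and a lift with $n+r$ facets. Both $S$ itself and the simplex with $v$ vertices are lifts, so $r=\min\{v,m\}-n$ is always available.

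The basic result on this question is due to Figiel, Lindenstrauss and Milman [10]: a symmetric polytope satisfies $\ln v\cdot\ln m\ge cn$. Barvinok [3] sharpened it for $m=O(n)$, where he obtained $v\ge2^{\Omega(n)}$. Gluskin and Litvak [12] proved that a polytope with $n+r$ vertices has $\mathbf{sym}(S)\le r/n$. Recently Xiong and Freund [15] proved the conjecture of [5] that every convex body has a $\sqrt{n/\mathbf{sym}(S)}$-rounding; see also [7]. Together with classical volume estimates, their theorem gives
$$n\,\mathbf{sym}(S)\le C\ln(ev/n)\ln(em/n),\tag{1}$$
as we recall in Section 4.1. This is the strongest general bound in terms of both $v$ and $m$ that we know how to obtain from earlier work.

Our main result, Theorem 4, identifies the correct bound for all sizes. Put
$$L:=1+\ln^+\frac nr,\qquad a:=1+\frac{\ln(v/n)}L,\qquad b:=1+\frac{\ln(m/n)}L.\tag{2}$$
Whenever $n<n+r\le\min\{v,m\}$, the largest possible value of $n\,\mathbf{sym}(S)$ is $\min\{n,r,ab\}$, up to an absolute constant factor. Thus (1) has the right order when $r\ge n$, unless it is weaker than the trivial bound. For small lifts it can be improved by a factor as large as $\ln^2(n/r)$. For instance, a polytope with polynomially many vertices and facets can have symmetry of order $(\ln^2n)/n$. If it also has a lift with $n+n^{0.9}$ facets, then its symmetry is $O(1/n)$, the order of a simplex.

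In Section 2 we normalize a lift by means of two analytic centers. We deduce that every lift has at least $(1+\mathbf{sym}(S))n$ facets (Theorem 1), which extends the bound of [12] to arbitrary lifts.

Section 3 gives bounds with sharp leading constants. Theorem 2 bounds the number of vertices of any bounded system of inequalities, with no nondegeneracy assumption. Theorem 3 determines the best constant in the inequality for $\ln v\cdot\ln m$ as $r/n\to0$.

Section 4 proves Theorem 4. We do not optimize its constants.

**Notation.** We write $\mathbf 1$ for the vector of ones, $x\circ y$ for the componentwise product, $\|\cdot\|$ for the Euclidean norm, and $t^+=\max\{t,0\}$. The polar of $S$ is $S^\circ$, and $\Phi$ is the standard normal distribution function. The letters $c,C$ denote positive absolute constants.

## 2. Lifts and Symmetry

**Assumption A:** $S\subset\mathbb R^n$ is a polytope with nonempty interior. It has at most $v$ vertices, at most $m$ facets, and a lift with at most $n+r$ facets.

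Throughout, $\alpha:=\mathbf{sym}(S)$. The inequalities that we prove under Assumption A become stronger as $r$ decreases. In their proofs we therefore assume that the lift has exactly $N:=n+r$ facets.

Write $S=\{x:h_i(x)\ge0\text{ for all }i\}$, where the $h_i$ are nonconstant affine functions scaled to have maximum $1$ on $S$. By [5, Proposition 1],
$$\min_ih_i(x)=\frac{\mathbf{sym}(x,S)}{1+\mathbf{sym}(x,S)}.\tag{3}$$

**Theorem 1.** *Under Assumption A, $r\ge\alpha n$. In particular, every lift of a symmetric polytope has at least $2n$ facets.*

The proof uses the following normal form, in which $S$ and its polar have the same role.

**Proposition 1.** *Under Assumption A, there are subspaces $E,F\subset\mathbb R^N$ and a vector $\mu>0$ with $\mathbf 1^T\mu=1$ for which the following holds. Define*
$$X:=\{x\in E:x\ge0,\ \mathbf 1^Tx=1\},\qquad Y:=\{y\in F:y\ge0,\ \mathbf 1^Ty=1\},$$
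*and let $E':=\mathrm{diag}(\mu)^{-1}E$ and $F':=\mathrm{diag}(\mu)^{-1}F$. Then:*

*(i) $\mathbf 1\in E\cap F$ and $\operatorname{codim}E+\operatorname{codim}F=r-1$.*

*(ii) $\sum_ix_iy_i/\mu_i\le1+1/\alpha$ for all $x\in X$ and $y\in Y$.*

*(iii) If the rows of a matrix $M$ lie in $F'$, then $MX$ has at most $v$ vertices. If they lie in $E'$, then $MY$ has at most $m$ vertices.*

*Proof.* Let the origin be a symmetry point of $S$. Write $S=\pi(T)$, where $T\subset\mathbb R^d$ is a full-dimensional polytope with $N$ facets. The fiber $\pi^{-1}(0)$ meets the interior of $T$. Take as the origin of $\mathbb R^d$ the point of this fiber that maximizes the sum of the logarithms of the $N$ slacks. Then $\pi$ is linear, and we can write $T=\{z:Az\le\mathbf 1\}$. The optimality condition says that $A^T\mathbf 1$ lies in the range of $\pi^T$.

Let $s$ be the slack vector at the analytic center of $T$, and put $\mu_i:=1/(Ns_i)$. Then $A^T\mu=0$, so $\mathbf 1^T\mu=s^T\mu=1$. Define
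$$E:=\{\mu\circ(t\mathbf 1-Az):t\in\mathbb R,\ z\in\mathbb R^d\},\qquad F:=\{y:A^Ty\in\operatorname{range}\pi^T\}.$$
We have $\mathbf 1=N\mu\circ s\in E$, and we saw that $\mathbf 1\in F$. The coordinates of $\mu\circ(t\mathbf 1-Az)$ sum to $t$, and $A$ has rank $d$. Hence $\operatorname{codim}E=N-d-1$ and $\operatorname{codim}F=d-n$. This proves (i), and shows that $X=\{\mu\circ(\mathbf 1-Az):z\in T\}$.

For $y\in F$, define $\eta(y)\in\mathbb R^n$ by $A^Ty=\pi^T\eta(y)$. A vector $\eta$ lies in $S^\circ$ exactly when $\pi^T\eta$ lies in $T^\circ$, which is the convex hull of the rows of $A$. Therefore $\eta(Y)=S^\circ$. For $x=\mu\circ(t\mathbf 1-Az)$ and $y\in F$,
$$\sum_i\frac{x_iy_i}{\mu_i}=t\,\mathbf 1^Ty-\langle\eta(y),\pi z\rangle.\tag{4}$$
If $x\in X$ and $y\in Y$, then $-\alpha\pi z\in S$ and $\eta(y)\in S^\circ$, which gives (ii). Identity (4) also shows that the sets in (iii) are affine images of $S$ and of $S^\circ$, respectively. □

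*Proof of Theorem 1.* The polytope $X\cap Y$ contains $\mathbf 1/N$ and is defined by nonnegativity and at most $r$ equations. Let $u$ be a vertex minimizing $\sum_iu_i\sqrt{\mu_i}$. It has at most $r$ nonzero coordinates, and
$$\sum_iu_i\sqrt{\mu_i}\le\frac1N\sum_i\sqrt{\mu_i}\le N^{-1/2}.$$
Hölder's inequality on the support of $u$ and Proposition 1(ii) give
$$1=\sum_iu_i\le\Big(\sum_i\frac{u_i^2}{\mu_i}\Big)^{1/4}\Big(\sum_iu_i\sqrt{\mu_i}\Big)^{1/2}r^{1/4}\le\Big(\frac{(1+1/\alpha)\,r}{N}\Big)^{1/4}.$$
Since $N=n+r$, this is the claim. □

Our examples use three operations: the product $S\times S'$, the free sum $S\oplus S':=\mathbf{conv}\big((S\times\{0\})\cup(\{0\}\times S')\big)$, and the join. The join is the convex hull of copies of $S$ and $S'$ placed in skew affine subspaces.

**Proposition 2.** *Let $S,S'$ have positive dimensions $n,n'$ and contain the origin in their interiors. Let them have exactly $v,v'$ vertices and $m,m'$ facets, and lifts with $N,N'$ facets. Then:*

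| | dimension | vertices | facets | facets of a lift |
|---|---|---|---|---|
| product | $n+n'$ | $vv'$ | $m+m'$ | $N+N'$ |
| free sum | $n+n'$ | $v+v'$ | $mm'$ | $N+N'$ |
| join | $n+n'+1$ | $v+v'$ | $m+m'$ | $N+N'$ |

*The product and the free sum have symmetry at least $\min\{\mathbf{sym}(0,S),\mathbf{sym}(0,S')\}$ about the origin. A join of $\ell$ polytopes, each of symmetry at least $1/d$, has symmetry at least $1/(\ell(d+1))$.*

*Proof.* The dimensions and face counts are standard. The product of two lifts is a lift of the product, and their join is a lift of both the free sum and the join. Products and free sums preserve the inclusion $-\alpha S\subseteq S$.

The functions $h_i$ of a join are those of its factors, extended by zero on the other factors. At the average of symmetry points of the factors, each is at least $1/(\ell(d+1))$. Now apply (3). □

*Example 1.* Combine $k$ simplices of dimension $d$, each centered at its centroid, by products and free sums in any order. The result has $n=kd$, a lift with $n+k$ facets, and symmetry at least $1/d$. It therefore gives equality in Theorem 1.

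## 3. Random Costs and the Numbers of Vertices and Facets

We count vertices by optimizing a random linear function, as in [10], [3] and [4]. A polytope with few vertices has a small expected optimum. The next lemma supplies the opposite estimate.

### 3.1. Linear Programs with Random Costs

For $t>0$ and $0<q\le1$, say that an integrable random variable $\xi$ with a density has *type $(t,q)$* if
$$\mathbb E(\xi-\tau)^+\ge t\big(1-\Pr(\xi<\tau)/q\big)\quad\text{for all }\tau.$$
An exponential variable of mean $1$ has type $(1,1)$. A standard normal variable has type $(t,\Phi(-t))$ for every $t>0$. Indeed, the left side is at least $t$ when $\tau\le-t$, and the right side is nonpositive otherwise.

The following lemma adapts the conditioning argument of Dyer, Frieze and McDiarmid [9].

**Lemma 1.** *Let $W\subset\mathbb R^M$ be a subspace of codimension at most $\rho$. Let $0<\bar u_i<\kappa\le\infty$ for all $i$, and suppose that*
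$$U:=\{u:u-\bar u\in W,\ 0\le u_i\le\kappa\text{ for all }i\}$$
*is bounded. Let $f_i=\sigma_i\xi_i+\gamma_i$, where $\sigma_i>0$ and $\gamma_i$ are constants and the $\xi_i$ are independent of type $(t,q)$. Then there is $p\in[0,1]^M$ with $\sum_ip_i\le\rho+\kappa^{-1}\max_{u\in U}\mathbf 1^Tu$ and*
$$\mathbb E\max_{u\in U}f^T(\bar u-u)\ \ge\ t\sum_i\sigma_i\bar u_i\,(1-p_i/q)^+.$$

*Proof.* We may assume that the codimension is exactly $\rho$. For $\bar u$ outside finitely many proper affine subspaces, every vertex of $U$ has exactly $\rho$ coordinates strictly between the bounds. It suffices to treat this nondegenerate case. The optimal values involved depend continuously on $\bar u$, so the general case follows by dominated convergence and passage to a convergent subsequence of the vectors $p$.

Almost surely $f^Tu$ has a unique minimizer $u^*$. Let $\lambda$ be the unique vector in $W^\perp$ that agrees with $f$ on the $\rho$ coordinates where $0<u_i^*<\kappa$. By nondegeneracy, this vertex is optimal exactly when $f_i\ge\lambda_i$ wherever $u_i^*=0$, and $f_i\le\lambda_i$ wherever $u_i^*=\kappa$.

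Fix the costs other than $f_i$. Let $\tau_i$ be the infimum of the values of $f_i$ for which some minimizer has $u_i=0$, with $\inf\emptyset=\infty$. Raising $f_i$ preserves this property, and $\tau_i$ is independent of $f_i$.

If $u_i^*>0$, then $f_i\le\tau_i$. If $u_i^*=0$, then $u^*$ remains best among the points with $u_i=0$ as $f_i$ varies. It remains optimal over $U$ exactly while $f_i\ge\lambda_i$, so in this case $\tau_i=\lambda_i$. Hence
$$f^T(\bar u-u^*)=(f-\lambda)^T(\bar u-u^*)\ge\sum_i\bar u_i(f_i-\tau_i)^+.$$

Put $p_i:=\Pr(f_i<\tau_i)$. Conditioning on the other costs gives $\mathbb E(f_i-\tau_i)^+\ge t\sigma_i(1-p_i/q)^+$. Finally, $p_i\le\Pr(u_i^*>0)$, and $u^*$ has at most $\rho+\mathbf 1^Tu^*/\kappa$ nonzero coordinates. □

### 3.2. $S$ Described by Inequalities

**Theorem 2.** *Let $S=\{x\in\mathbb R^n:h_i(x)\ge0,\ i=1,\dots,m\}$ be a polytope with nonempty interior and $v$ vertices, with the $h_i$ scaled as in (3). For every $x\in\mathbf{int}\,S$ and $\beta>0$,*
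$$\ln v\ge\sum_{i=1}^mh_i(x)\ln\Big(1+\frac\beta{h_i(x)}\Big)-\beta(m-n).\tag{5}$$
*Consequently,*
$$v\ge\Big(\frac{m}{e(m-n)}\Big)^{\alpha n}.\tag{6}$$

*Proof.* The map $h=(h_1,\dots,h_m)$ identifies $S$ with the intersection $U$ of the nonnegative orthant and an affine subspace of codimension $m-n$. Moreover $U\subset[0,1]^m$. Put $\bar u:=h(x)$ and
$$f_i:=\beta\xi_i/\bar u_i-\ln(1+\beta/\bar u_i),$$
where the $\xi_i$ are independent exponentials of mean $1$. Lemma 1 with $\kappa=\infty$ gives $\mathbb E\max_Uf^T(\bar u-u)\ge\beta n$. Since
$$\mathbb Ef^T\bar u=\beta m-\sum_i\bar u_i\ln(1+\beta/\bar u_i),$$
the quantity $\mathbb E\max_U(-f^Tu)$ is at least the right side of (5).

For each fixed $u\in[0,1]^m$, Bernoulli's inequality gives
$$\mathbb E\exp(-f^Tu)=\prod_i\frac{(1+\beta/\bar u_i)^{u_i}}{1+\beta u_i/\bar u_i}\le1.$$
Sum over the vertices and apply Jensen's inequality to obtain $\mathbb E\max_U(-f^Tu)\le\ln v$. This proves (5).

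At a symmetry point, (3) gives $h_i(x)\ge\omega:=\alpha/(1+\alpha)$. The function $u\mapsto u\ln(1+\beta/u)$ is increasing, so the choice $\beta=\omega n/(m-n)$ yields
$$\ln v\ge\omega m\ln\frac m{m-n}-\omega n.$$
Theorem 1 gives $\omega m\ge\alpha n$, and clearly $\omega n\le\alpha n$. This proves (6). □

*Remark 1.* A product of simplices of equal dimension has exactly $(m/(m-n))^{\alpha n}$ vertices. Thus the exponent in (6) is sharp, and the base is correct within a factor $e$.

Some such factor is necessary. For $k\ge3$, the polytope of doubly stochastic $k\times k$ matrices has $m=k^2$, $m-n=2k-1$, $\alpha n=k-1$ and $v=k!$. Letting $k\to\infty$ shows that $e$ cannot be replaced by a constant below $e/2$. Sharper bounds of the form (5) are known for special polytopes, such as matching polytopes [14]. Inequality (5) requires no structure beyond the number of constraints.

### 3.3. $S$ Described by a Lift

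A small lift does not by itself force many vertices, as free sums of simplices show. It constrains vertices and facets jointly.

**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, under Assumption A with $r\le\delta n$,*
$$\ln v\cdot\ln m\ge(1-\varepsilon)\,\alpha n\,\ln^2\frac nr.$$
*The factor $1-\varepsilon$ cannot be replaced by a constant greater than $1$, for any $\delta>0$.*

In the notation of Proposition 1, put $\theta_i:=\max_{x\in X}x_i$ and $\theta_i':=\max_{y\in Y}y_i$. These numbers are positive. Every term in Proposition 1(ii) is nonnegative, so
$$\theta_i\theta_i'\le\Lambda\mu_i,\qquad\Lambda:=1+1/\alpha.\tag{7}$$

*Proof of Theorem 3.* Let $D:=\mathrm{diag}(\theta_i^{-1/2})$. For $x\in X$ we have $\|Dx\|^2=\sum_ix_i^2/\theta_i\le1$. Let $P$ be the orthogonal projection onto $D^{-1}F'$. The rows of $PD$ lie in $F'$, so $PDX$ is the convex hull of at most $v$ points of the unit ball. For a standard normal vector $g$, it follows that
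$$\mathbb E\max_{x\in X}g^TPD(\mathbf 1/N-x)\le\sqrt{2\ln v}.\tag{8}$$

The subspace $W:=\{w\in E:\mathbf 1^Tw=0,\ PDw=Dw\}$ has codimension at most $r$. Apply Lemma 1 to $W$ with $\bar u=\mathbf 1/N$, $\kappa=\infty$ and $f=Dg$. The set $U$ is contained in $X$, and on $U$ the projection $P$ can be omitted from the objective in (8). Thus, for $t>0$ and $q=\Phi(-t)$,
$$\sqrt{2\ln v}\ge\frac tN\sum_i\theta_i^{-1/2}(1-p_i/q)^+,\qquad\sum_ip_i\le r.\tag{9}$$
The same argument for $Y$ gives (9) with $m,\theta',p'$ in place of $v,\theta,p$.

Fix $\zeta\in(0,1)$ and choose $t$ so that $q=2r/(\zeta^2N)$. This gives $t>0$ once $r/n$ is small. The set $I:=\{i:p_i\le\zeta q,\ p_i'\le\zeta q\}$ has
$$|I|\ge N-\frac{2r}{\zeta q}=(1-\zeta)N.$$
Multiply the two versions of (9), and apply the Cauchy–Schwarz inequality and (7):
$$2\sqrt{\ln v\ln m}\ge\frac{(1-\zeta)^2t^2}{N^2}\Big(\sum_{i\in I}(\Lambda\mu_i)^{-1/4}\Big)^2.$$
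By convexity, $\sum_{i\in I}\mu_i^{-1/4}\ge|I|^{5/4}$. Theorem 1 gives $N/\Lambda\ge\alpha n$. Therefore
$$\ln v\cdot\ln m\ge(1-\zeta)^9\,(t^2/2)^2\,\alpha n.$$
For fixed $\zeta$, the Gaussian tail estimate gives $t^2/2\sim\ln(n/r)$ as $r/n\to0$. Choosing first $\zeta$ and then $\delta$ proves the inequality.

For sharpness, take the product of $j$ copies of the free sum of $k$ simplices of dimension $d$. By Proposition 2 and Example 1,
$$n=jkd,\qquad r=\alpha n=jk,\qquad v=(k(d+1))^j,\qquad m=j(d+1)^k.$$
For fixed $j,k$, the ratio of $\ln v\ln m$ to $\alpha n\ln^2(n/r)$ tends to $1$ as $d\to\infty$. □

## 4. The Largest Symmetry for Given Sizes

**Theorem 4.** *Let $n,r,v,m$ be positive integers with $n+r\le\min\{v,m\}$. Define $L,a,b$ by (2), and let $K:=\min\{n,r,ab\}$. Then:*

*(i) Every polytope satisfying Assumption A has $\mathbf{sym}(S)\le CK/n$.*

*(ii) Some polytope satisfying Assumption A has $\mathbf{sym}(S)\ge K/(768\,n)$.*

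Taking $r=\min\{v,m\}-n$ makes the condition on lifts automatic. The theorem then gives the largest symmetry, up to a constant factor, in terms of $n$, $v$ and $m$ alone.

### 4.1. The Upper Bound

Theorem 3 involves $\ln v$, whereas we need $\ln(v/n)$. To obtain this we replace the Gaussian estimate (8) by a covering argument, using Maurey's empirical method [13].

**Lemma 2.** *Under Assumption A, suppose that $L\ge14$ and $a\le r/40$. Then fewer than $N/4$ indices satisfy $\theta_i\le2^{-22}/a$. The same statement holds with $b,\theta'$ in place of $a,\theta$.*

*Proof.* Put $\theta:=2^{-22}/a$, and suppose that $I:=\{i:\theta_i\le\theta\}$ has $M\ge N/4$ elements. Let
$$W:=\{w\in E\cap F':\mathbf 1^Tw=0,\ w_i=0\text{ for }i\notin I\}.$$
As a subspace of $\mathbb R^I$, it has codimension at most $r$. Put $\eta:=r/M\le4r/n$ and
$$U:=\{u\in[0,1]^I:u-\eta\mathbf 1\in W\}.$$
Every point of $U$ has coordinate sum $r$. We estimate the size of a net of $U$ in two ways.

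*Upper estimate.* Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $W$. For $x\in X$,
$$\|Px\|^2\le\sum_{i\in I}x_i^2\le\theta.$$
By Proposition 1(iii), $PX$ has at most $v$ vertices.

Given $u\in U$, extend $w:=u-\eta\mathbf 1$ by zero outside $I$. The point $x:=\mathbf 1/N+w/(\eta N)$ lies in $X$, and $w=\eta N\,Px$. Hence $U-\eta\mathbf 1$ lies in the convex hull of at most $v$ points of norm at most $4r\sqrt\theta$.

Let $k:=\lfloor r/(40a)\rfloor\ge r/(80a)$. Represent a point of this hull as a convex combination, and average $k$ independent samples from that combination. The mean square error is at most $16r^2\theta/k$. So the point is within distance
$$4r\sqrt{\theta/k}\le36\cdot2^{-11}\sqrt r$$
of one of at most $\binom{v+k-1}k\le(2ev/k)^k$ averages. Choose a point of $U-\eta\mathbf 1$ in each ball of this radius about an average that meets it, and translate back by $\eta\mathbf 1$. This gives a set $\mathcal N\subset U$ such that every point of $U$ is within $\sqrt r/28$ of $\mathcal N$, and
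$$\ln|\mathcal N|\le k\ln\frac{160\,a\,ev}r=k\big(\ln(160a)+aL\big)\le2kaL\le\frac{rL}{20}.\tag{10}$$

*Lower estimate.* Let $\xi_i$, $i\in I$, be independent exponentials of mean $1$. Lemma 1 with $\kappa=1$ and $\bar u=\eta\mathbf 1$ has $\sum_ip_i\le2r$, and gives
$$\mathbb E\min_{u\in U}\xi^Tu\le\eta M-\eta(M-2r)=2\eta r.$$
The set $J:=\{i:\xi_i\le8\eta\}$ satisfies $\mathbb E|J|\le8r$. By Markov's inequality, with probability at least $1/4$ we have both $\min_U\xi^Tu\le4\eta r$ and $|J|\le32r$.

On this event the minimizer has mass at least $r/2$ on $J$. A nearest point $u'\in\mathcal N$ then satisfies
$$\sum_{i\in J}u_i'\ge\frac r2-\sqrt{32r}\,\frac{\sqrt r}{28}\ge\frac r4.$$
For a fixed $u'\in U$, the left side is a sum of independent variables in $[0,1]$, with mean at most $8\eta r$. By Chernoff's bound, it reaches $r/4$ with probability at most $(32e\eta)^{r/4}$. Consequently
$$\ln|\mathcal N|\ge\frac r4\ln\frac n{128\,er}-\ln4\ge\frac r4(L-7)-\ln4\ge\frac{rL}{16},$$
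where we used $L\ge14$ and $r\ge40$. This contradicts (10). The proof for $Y$ is the same. □

*Proof of Theorem 4(i).* We have $\alpha n\le n$, and $\alpha n\le r$ by Theorem 1. It remains to prove $\alpha n\le Cab$.

Suppose first that $L\ge14$. If $a$ or $b$ exceeds $r/40$, then $\alpha n\le r\le40ab$. Otherwise Lemma 2 applies to both $X$ and $Y$. Fewer than $N/2$ indices have $\mu_i>2/N$, so some index satisfies
$$\theta_i>2^{-22}/a,\qquad\theta_i'>2^{-22}/b,\qquad\mu_i\le2/N.$$
Since $\Lambda\le2/\alpha$, inequality (7) gives $\alpha n\le2^{46}ab$.

If $L<14$, then $ab\ge\ln(ev/n)\ln(em/n)/196$, so it suffices to verify (1). This follows from three known results.

1. Every convex body has an invertible affine image satisfying $B\subseteq S\subseteq\sqrt{n/\alpha}\,B$, where $B$ is the Euclidean unit ball [15, Theorem 1.1].
2. The convex hull of $k>n$ points of $B$ has volume at most $\big(C\sqrt{\ln(ek/n)}/n\big)^n$; see [2], [8], [11].
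3. Every convex body with the origin in its interior satisfies $\mathsf{Vol}(S)\,\mathsf{Vol}(S^\circ)\ge(c/n)^n$; see [6] and [1, Chapter 8].

In the position of the first result, $S^\circ$ is the convex hull of at most $m$ points of $B$. Hence
$$\frac cn\le\big(\mathsf{Vol}(S)\,\mathsf{Vol}(S^\circ)\big)^{1/n}\le\frac{C^2}{n^2}\sqrt{\frac n\alpha\,\ln(ev/n)\ln(em/n)},$$
which gives (1). □

### 4.2. The Construction

We alternate products and free sums, as in the example of [10], but start from simplices instead of segments. We then take a join.

*Proof of Theorem 4(ii).* If $K\le64$, an $n$-simplex suffices. Assume that $K>64$. We may also assume that $a\ge b$, since exchanging products and free sums below exchanges the counts of vertices and facets. In particular $a\ge\sqrt K>8$.

*Parameters.* Let $q=2^j$ be the largest power of two not exceeding $\max\{1,\min\{b,\sqrt K\}/8\}$. Put
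$$p:=\Big\lfloor\min\Big\{\frac a{8q},\frac K{2q^2}\Big\}\Big\rfloor\ge1,\qquad k:=pq^2.$$
Since $q\ge\min\{b,\sqrt K\}/16$, we have $aq\ge K/16$. It follows that
$$K/256\le k\le K/2.$$
Next put
$$\bar r:=\min\{r,n\},\qquad\ell:=\lfloor\bar r/(2k)\rfloor\ge1,\qquad d:=\lceil4n/\bar r\rceil.$$
Then $\bar r/4\le\ell k\le\bar r/2$ and $d+1\le6n/\bar r$. Since $L=\ln(en/\bar r)$, we also have $4(d+1)\le e^{4L}$.

*The polytope.* A polytope of level $0$ is a simplex of dimension between $1$ and $d$, centered at its centroid. A polytope of level $i+1$ has the form $(H_1\times H_2)\oplus(H_3\times H_4)$, where $H_1,\dots,H_4$ have level $i$.

If $z$ bounds the numbers of vertices and facets at one level, then $4z^2$ bounds them at the next. So a polytope of level $j$ has at most $(4(d+1))^q\le e^{4Lq}$ vertices, and at most that many facets. It is built from $q^2$ simplices.

Call a product of $p$ polytopes of level $j$ a *block*, and let $S$ be a join of $\ell$ blocks. It uses $\ell k$ simplices. By varying their dimensions, we can give $S$ any dimension between $\ell k+\ell-1$ and $\ell kd+\ell-1$. This range contains $n$, and we choose the dimension to be $n$.

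*Verification.* By Proposition 2, $S$ has a lift with $n-\ell+1+\ell k\le n+r$ facets. Since $4pq\le a/2\le a-1$, the number of vertices is at most
$$\ell e^{4Lpq}\le ne^{(a-1)L}=v.$$
If $q=1$, then $S$ is a join of products of simplices, and it has $n-\ell+1+\ell k\le m$ facets. If $q\ge2$, then $4q\le b/2\le b-1$, and the number of facets is at most
$$\ell p\,e^{4Lq}\le ne^{(b-1)L}=m.$$
Finally, each block has symmetry at least $1/d$, so Proposition 2 gives
$$\mathbf{sym}(S)\ge\frac1{\ell(d+1)}\ge\frac k{3n}\ge\frac K{768\,n}.\qquad\square$$

*Remark 2.* The least $\lambda$ for which some origin-symmetric convex body $B$ and some point $x$ satisfy $B\subseteq S-x\subseteq\lambda B$ is $1/\mathbf{sym}(S)$; see [5, Lemma 1 and Remark 5]. Theorem 4 therefore also determines how close a polytope with given description sizes can be to a symmetric body. The best possible factor has order $n/\min\{n,r,ab\}$.

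*Remark 3.* Two constants remain undetermined. The first is the best replacement for $e$ in (6), which lies in $[e/2,e]$. The second is the best constant in the bound for $\ln v\cdot\ln m$ when $r$ is proportional to $n$ or larger. By Theorem 1, that range contains every symmetric polytope.
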